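# Local unanimity in housing markets with constrained trading cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Shapley–Scarf housing markets with unrestricted strict preferences in which only the trading cycles in an arbitrary given family may be carried out. We determine exactly which families admit a locally unanimous and group strategy-proof mechanism. They are described by two conditions that do not mention preferences, one on pairs of cycles and one on rings of cycles. The same conditions are necessary and sufficient for the strict core to be a singleton at every profile, and for an individually rational, constrained efficient and group strategy-proof mechanism to exist. When feasibility depends only on who takes part in a cycle, we list these families explicitly and show that individual strategy-proofness admits no others.

**Keywords**: housing market model; exchange constraints; local unanimity; strategy-proofness; strict core

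**JEL Classification**: C71, C78, D47

## 1 Introduction

In the housing market of Shapley and Scarf (1974) with strict preferences, several requirements point to one mechanism. Top trading cycles (TTC) selects the only strict core allocation (Roth and Postlewaite, 1977). It is group strategy-proof (Bird, 1984), and it alone is individually rational, Pareto efficient and strategy-proof (Ma, 1994). Hu and Zhang (2025) show that it is also the only strategy-proof mechanism satisfying *local unanimity*: a group that can give all its members their first choices by trading internally is allowed to do so.

These results assume that every trading cycle can be carried out. In practice, cycles may have to be short, stay within an institution, or include an intermediary. Local unanimity keeps its meaning under any such constraint, since it can be applied to the feasible cycles. It need not remain compatible with incentives, however. Kamada and Yasuda (2025) show that a nontrivial cap on cycle length makes it incompatible with strategy-proofness. This paper asks which constraints leave the classical theory intact.

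Theorem 1 answers the question for an arbitrary family of feasible cycles and unrestricted strict preferences. A locally unanimous and group strategy-proof mechanism exists if and only if two conditions hold. The *Shortcut condition* says that any two intersecting feasible cycles have an agent at which each can be feasibly rerouted along the other. The *Ring condition* says that when feasible cycles are linked in a circle, both cycles that travel around the circle are feasible. The same conditions characterize the constraints under which the strict core is always a singleton. Whenever they hold, the characterizations of Ma and of Hu and Zhang extend to the core mechanism.

The conditions hold when the feasible cycles are all the cycles of a compatibility graph, but they also hold in markets where TTC cannot complete its first step (Example 1). The proof of sufficiency therefore cannot follow the steps of TTC. It counts core allocations by Möbius inversion and uses the count to determine the shape of a smallest counterexample.

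We then turn to individual strategy-proofness. Theorem 2 shows that a locally unanimous and strategy-proof mechanism fails to be group strategy-proof exactly when the Ring condition fails on a ring of odd length. This can happen (Example 2), and we do not characterize all the constraints under which it does. When feasibility depends only on the set of participants, Theorem 3 gives a complete answer. A locally unanimous and strategy-proof mechanism then exists if and only if the maximal permitted coalitions form a forest, and each of them permits either all internal cycles or exactly those through one fixed agent.

Section 2 presents the model, and Section 3 relates local unanimity to the core. Sections 4, 5 and 6 prove Theorems 1, 2 and 3.

**Related literature.** Sönmez (1999) shows in a general model that individual rationality, efficiency and strategy-proofness force the core to be essentially single-valued whenever it is nonempty. Takamiya (2003) proves a converse under additional assumptions. Takamiya (2013) obtains a counterpart of Sönmez's theorem for coalitional unanimity, generalizing an impossibility of Takagi and Serizawa (2010). Section 3 adapts these ideas. Our contribution is to identify the constraints on trading cycles under which the core is always a singleton.

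The closest result is that of Pápai (2004). She shows that a family of permitted coalitions always yields a unique stable partition exactly when it is *single-lapping*; see also Rodríguez-Álvarez (2009). Her agents rank whole coalitions, whereas ours are indifferent among all cycles that give them the same object. If only pairwise exchanges are feasible, the models coincide, and both characterizations say that the feasible pairs form a forest. With longer cycles, our conditions allow extensive overlaps and cyclic patterns. Pápai (2007) constructs restrictions on trade that yield a unique core when agents own several goods.

Impossibility results for bounded cycles appear in Nicolò and Rodríguez-Álvarez (2012), Balbuzanov (2020) and Kamada and Yasuda (2025). Recent work treats other kinds of restriction. Goel and Tamura (2026) characterize the preference domains on which Ma's theorem holds, and Kawase (2026) extends TTC under matroid constraints. Ekici and Yenmez (2026) characterize when exchange rights can be combined with priorities at vacancies; their main model permits every cycle of a compatibility graph.

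Two ideas in our proof have precedents in combinatorics. Lemma 4 parallels the cancellation of cyclic subgraphs in the network reliability formula of Satyanarayana and Prabhakar (1978). Lemma 5(i) is an argument in the style of Weisner's theorem (see Rota, 1964).

## 2 The housing market model with constraints

Each agent $i\in I=\{1,\dots,n\}$ owns an object $o_i$ and may have any strict preference $\succ_i$ over the objects. We write $\succsim_i$ for the associated weak relation.

An **arc** $(i,j)$, with tail $i$ and head $j\ne i$, means that $i$ receives $o_j$. It is **acceptable** if $o_j\succ_i o_i$. A **cycle** $c$ is the set of arcs of a simple directed cycle. Its set of agents is $N(c)$, and it gives the object $c(i)$ to each $i\in N(c)$.

A **constraint** is any set $\mathcal C$ of cycles, and its members are called **feasible**. An **allocation** $x$ is a possibly empty union of feasible cycles, no two of which share an agent. Agents on none of these cycles keep their endowments. Agent $i$ receives $x(i)$, and $\#x$ denotes the number of cycles in $x$.

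A **mechanism** $\psi$ selects an allocation at every profile. It is:

- **individually rational** if nobody ever receives an object worse than her endowment;
- **Pareto efficient** if its outcome is never Pareto dominated by another allocation, so that efficiency is relative to $\mathcal C$;
- **strategy-proof** if no agent can gain by misreporting;
- **group strategy-proof** if no group can misreport so that all its members are weakly better off and one is strictly better off.

A feasible cycle $c\not\subseteq x$ **blocks** $x$ if $c(i)\succsim_i x(i)$ for every $i\in N(c)$. The **core** consists of the individually rational allocations that are not blocked. This is the strict core when coalitions must also obey the constraint.

We use three facts about the core.

- It depends only on the acceptable arcs and on how agents rank them.
- An allocation $x$ stays in the core after a change of preferences in which, for each $i$, no object moves from below $x(i)$ to above it.
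- If every cycle of acceptable arcs is feasible, the core consists of the TTC allocation alone (Roth and Postlewaite, 1977).

## 3 Local unanimity

**Definition 1.** A mechanism is **locally unanimous** if, at every profile, each agent who ranks her endowment first keeps it, and each feasible cycle that gives all its agents their first choices is carried out.

When all cycles are feasible, this is the axiom of Hu and Zhang (2025). Under a cap $k$ on cycle length, it is the $k$-unanimity of Kamada and Yasuda (2025). Part (i) below repeats an observation of Hu and Zhang.

**Lemma 1.** *Under any constraint:*

*(i) A locally unanimous and strategy-proof mechanism is individually rational.*

*(ii) An individually rational, Pareto efficient and strategy-proof mechanism is locally unanimous.*

*(iii) If $\psi$ is locally unanimous and strategy-proof and $y$ is in the core at $\succ$, then $\psi(\succ)=y$.*

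**Proof.** (i) An agent can secure her endowment by ranking it first.

(ii) Individual rationality protects agents who rank their endowments first. Let a feasible cycle $c$ give all its agents their first choices. We use induction on the number of acceptable arcs.

An agent $i\in N(c)$ with several acceptable arcs obtains $c(i)$ by declaring only that object acceptable. By strategy-proofness, she also obtains it truthfully. Any other agent of $c$ either obtains her object in $c$ or keeps her endowment, and she cannot keep it if her predecessor on $c$ takes it. Hence either $c$ is carried out or all its agents keep their endowments. The second possibility is inefficient.

(iii) We use the same induction. Let $x=\psi(\succ)$. Suppose that $i$ trades in $y$ and has several acceptable arcs. If she declares only $y(i)$ acceptable, $y$ stays in the core and is selected. Thus $x(i)\succsim_i y(i)$. By (i), this inequality also holds if $i$ does not trade in $y$, or if she trades in $x$ and has only one acceptable arc.

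Since no cycle of $x$ blocks $y$, it follows that $x\subseteq y$. Suppose a cycle of $y$ is missing from $x$. Its agents keep their endowments in $x$, so each of them has only one acceptable arc. Local unanimity then requires the cycle to be carried out, a contradiction. ∎

**Lemma 2.** *If a locally unanimous and group strategy-proof mechanism exists, the core is always a singleton. If the core is always a singleton, the mechanism selecting it is individually rational, Pareto efficient and group strategy-proof.*

**Proof.** Under local unanimity, the agents of a blocking cycle can obtain it by ranking its objects first. A locally unanimous and group strategy-proof mechanism therefore selects from the core. By Lemma 1(iii), the core has no other element.

Now suppose the core is always a singleton. A core allocation is efficient, because in a Pareto improvement the cycle of any agent who gains would block it. Suppose a group changes the outcome from $x$ to $x'$, with $x'(i)\succsim_i x(i)$ for each member $i$. Starting from the true profile, move $x'(i)$ to the top for each member. At the resulting profile, $x$ is in the core by comparison with the true profile, and $x'$ is in the core by comparison with the reported one. Hence $x=x'$. ∎

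## 4 Characterization under group strategy-proofness

### 4.1 Main result

A **fork** of two cycles $d$ and $e$ is a common agent whom they leave by different arcs. Distinct cycles with a common agent have at least one fork.

For a fork $r$, the **shortcut** $d^r$ is the cycle that leaves $r$ along $e$, follows $e$ until it first reaches an agent of $d$, and then follows $d$ back to $r$. The shortcut $e^r$ is defined symmetrically. Note that $r$ is the only fork of $d$ and $d^r$. If $r$ is the only fork of $d$ and $e$, then $d^r=e$ and $e^r=d$.

> **Shortcut condition**: Any two distinct feasible cycles with a common agent have a fork at which both shortcuts are feasible.

A **ring** of length $m\ge3$ is a list of distinct feasible cycles $g_1,\dots,g_m$, indexed modulo $m$, such that:

- $g_{k-1}$ and $g_k$ have exactly one fork $r_k$;
- the agents $r_1,\dots,r_m$ are distinct;
- cycles that are not consecutive have no common agent.

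Agent $r_k$ lies only on $g_{k-1}$ and $g_k$, since otherwise she would be a fork of a second pair.

A ring has two **rims**. One follows each $g_k$ from $r_k$ to $r_{k+1}$, and the other follows each $g_k$ from $r_{k+1}$ to $r_k$. Both are simple cycles, because two of these paths that share an interior agent coincide from that agent onward and so have the same end. The only cycles in $g_1\cup\dots\cup g_m$ are the $g_k$ and the rims.

> **Ring condition**: Both rims of every ring are feasible.

**Theorem 1.** *For any constraint, on the domain of all strict preferences, the following are equivalent.*

*(a) There is a locally unanimous and group strategy-proof mechanism.*

*(b) There is an individually rational, Pareto efficient and group strategy-proof mechanism.*

*(c) The core is a singleton at every profile.*

*(d) The Shortcut and Ring conditions hold.*

*When these statements hold, the core mechanism is the only locally unanimous and strategy-proof mechanism. It is also the only individually rational, Pareto efficient and strategy-proof mechanism.*

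Lemmas 1 and 2 give the equivalence of (a), (b) and (c), as well as the two uniqueness statements. Proposition 1 below shows that (c) implies (d), and Section 4.2 proves the converse. First we give a constraint that satisfies (d) although TTC does not respect it.

**Example 1 (A hub).** Fix an agent $h$, and let the feasible cycles be those through $h$. Follow two distinct feasible cycles from $h$ to their first fork. Both shortcuts at that fork contain $h$, so the Shortcut condition holds.

There are no rings. Indeed, if we followed all the cycles of a ring from $h$, the first agent at which two of them part would lie on all of them.

The core allocation is easy to describe. If there is no feasible cycle of acceptable arcs, nobody trades. Otherwise, starting from $h$, each agent reached takes her best arc among those that allow the path to be completed to such a cycle. Any other such cycle first departs from this one at an agent whom it makes worse off, so it does not block.

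If $h$ ranks $o_a$ first while $a$ and $b$ rank each other's objects first, the only cycle of first choices among these three agents is infeasible. So TTC cannot start, although Theorem 1 applies.

**Proposition 1.** *If the core never contains two allocations, then the Shortcut condition holds and both rims of every ring of even length are feasible. If the core is never empty, then both rims of every ring of odd length are feasible.*

**Proof.** *Shortcuts.* Suppose $d$ and $e$ violate the Shortcut condition and have as few forks as possible among violating pairs. Let $F$ be their set of forks, so $|F|\ge2$. The sets
$$D=\{r\in F:d^r\in\mathcal C\},\qquad E=\{r\in F:e^r\in\mathcal C\}$$
are disjoint.

Let $g\subseteq d\cup e$ be a third feasible cycle. It meets $d$. The forks of $g$ and $d$ are the agents of $F$ whom $g$ leaves along $e$, and these form a proper subset of $F$ because $g\ne e$. By minimality, the shortcut of $d$ along $g$ is feasible at one such agent $r$. This shortcut is $d^r$, since $g$ follows $e$ from $r$ until it meets $d$. Thus $g$ leaves some agent of $D$ along $e$. Symmetrically, it leaves some agent of $E$ along $d$.

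If a third feasible cycle exists, put $Y=D$. Otherwise let $Y$ consist of any one fork. In both cases $\emptyset\ne Y\ne F$. Make exactly the arcs of $d\cup e$ acceptable. Let the agents of $Y$ prefer $d$ and the other forks prefer $e$. Then neither $d$ nor $e$ is blocked, so the core contains both.

*Rings.* Suppose a ring has an infeasible rim. Reversing the numbering if necessary, assume this rim follows $g_k$ from $r_k$ to $r_{k+1}$. Make exactly the arcs of the ring acceptable, and let each $r_k$ prefer $g_k$ to $g_{k-1}$. Then $g_k$ gives $r_k$ her first choice and $r_{k+1}$ her second. The other rim gives every $r_k$ her second choice.

If $m$ is even, both $g_1\cup g_3\cup\cdots$ and $g_2\cup g_4\cup\cdots$ are in the core. If $m$ is odd, an allocation made of cycles $g_k$ leaves out some $r_j$ and is blocked by $g_{j-1}$. The other rim, if feasible, is blocked by $g_1$. So the core is empty. ∎

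### 4.2 Sufficiency of the two conditions

Throughout this subsection, assume that the Shortcut and Ring conditions hold but that the core is not always a singleton. We derive a contradiction.

A **ranking** of a set of arcs $A$ orders, for each agent, the arcs of $A$ that leave her. The **core of $A$** is the core when exactly these arcs are acceptable and are ranked in this way. Subsets inherit the ranking.

Choose an inclusion-minimal set $G$ whose core is not a singleton under some ranking. It has three immediate properties.

- Every arc of $G$ lies in a feasible cycle contained in $G$, since other arcs do not affect the core.
- The set $G$ is connected, since the core of a disconnected set is the product of the cores of its components. Being a union of cycles, $G$ is strongly connected.
- The set $G$ contains an infeasible cycle, by the theorem of Roth and Postlewaite.

Let $K$ be the set of agents with at least two outgoing arcs in $G$. Every cycle in $G$ meets $K$. We suppress the other agents as follows: extend each arc with tail in $K$ until it first reaches $K$, and regard this path as a single arc.

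Two such paths with a common interior agent have the same end. Hence the cycles of the reduced graph correspond bijectively to those of $G$, and intersecting cycles intersect in $K$. Forks, shortcuts, rings and rims are preserved. So is blocking, because a suppressed agent has only one acceptable arc and never objects to a cycle. Deleting a reduced arc has the same effect on the core as deleting the first arc of its path.

From now on, therefore, $G$ is a strongly connected directed graph on $K$, possibly with loops and parallel arcs, and at least two arcs leave each agent. **Every proper subset of $G$ has a singleton core under every ranking.** All cycles and allocations below lie in $G$.

#### Counting core allocations

For an allocation $x$ and a set $A\subseteq G$, let $\nu_x(A)=1$ if the feasible cycles contained in $A$ are exactly the cycles of $x$. Let $\nu_x(A)=0$ otherwise. Define
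$$\mu_x(B)=\sum_{A\subseteq B}(-1)^{|B\setminus A|}\nu_x(A).$$
Then $\mu_x(B)=0$ unless $x\subseteq B$. Also $\mu_x(B)=0$ if $B$ has an arc whose presence never affects $\nu_x$ on subsets of $B$. Inclusion–exclusion gives
$$\nu_x(A)=\sum_{B\subseteq A}\mu_x(B) \tag{1}$$
and, for every $S\subseteq G$,
$$\sum_{D\subseteq S}(-1)^{|D|}\nu_x(G\setminus D)=\sum_{S\subseteq B\subseteq G}\mu_x(B). \tag{2}$$

Given a ranking, an agent's **bottom arc** in $B$ is her worst arc in $B$, if she has one. Let $\beta(B)$ be the allocation consisting of all feasible cycles formed by bottom arcs of $B$. Put
$$\Phi(B)=\sum_{x\subseteq\beta(B)}\mu_x(B),$$
where $x$ ranges over allocations.

**Lemma 3.** *Under every ranking, $\Phi(B)=0$ whenever $\emptyset\ne B\subsetneq G$, and the core of $G$ has $1+\Phi(G)$ elements.*

**Proof.** For an allocation $x\subseteq A$, let $H_x$ be the set of arcs of $A$ that their tails weakly prefer to their assignments in $x$. Then $x$ is in the core of $A$ exactly when $\nu_x(H_x)=1$. For $B\subseteq A$, we have $x\subseteq B\subseteq H_x$ exactly when $x\subseteq\beta(B)$. By (1), the size of the core of $A$ is
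$$\sum_{x\subseteq A}\ \sum_{B\subseteq H_x}\mu_x(B)=\sum_{B\subseteq A}\Phi(B).$$
This equals $1$ for every $A\subsetneq G$, and $\Phi(\emptyset)=1$. Both claims follow by induction on $|A|$. ∎

We will use the following construction twice. Let $B$ be strongly connected, and let $W\subseteq B$ be a nonempty union of cycles that share no agents. Then some ranking has bottom arcs that contain $W$ and form no other cycle. To obtain it, let each agent outside $W$ rank last the first arc of a shortest path to $W$.

**Lemma 4.** *Let $B\subsetneq G$, and let $x\subseteq B$ be an allocation. Then $\mu_x(B)=(-1)^{\#x}\mu_\emptyset(B)$. This number is zero if $B$ contains an infeasible cycle.*

**Proof.** The case $B=\emptyset$ is trivial. If some arc of $B$ lies in no feasible cycle of $B$, both sides vanish. Otherwise the components of $B$ are strongly connected. Since $\nu_x$ and $\mu_x$ factor over components, we may assume that there is only one.

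For nonempty $x$, apply the construction with $W=x$. Lemma 3 gives $\sum_{x'\subseteq x}\mu_{x'}(B)=0$, and the formula follows by induction on $\#x$. If $B$ contains an infeasible cycle, take that cycle as $W$. Then $\beta(B)=\emptyset$, and Lemma 3 gives $\mu_\emptyset(B)=0$. ∎

Call an allocation $w$ **critical** if $\mu_w(G)\ne0$ and $\mu_x(G)=0$ for every allocation $x\subsetneq w$. This notion does not depend on the ranking. By Lemma 3, whenever the core of $G$ is not a singleton, $\beta(G)$ contains a critical allocation, possibly the empty one.

**Lemma 5.** *Let $w$ be critical, and let $d\not\subseteq w$ be a feasible cycle. Then:*

*(i) every cycle in $w\cup(G\setminus d)$ is feasible;*

*(ii) $d$ shares an arc with every cycle of $w$.*

**Proof.** (i) Apply (2) with $x=w$ and $S=G\setminus d$. The left side is zero, since each $G\setminus D$ contains $d$. As $\mu_w(G)\ne0$, some $B$ with $S\subseteq B\subsetneq G$ has $\mu_w(B)\ne0$. This set contains $w$. By Lemma 4, it contains no infeasible cycle.

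(ii) Let $c$ be a cycle of $w$, and put $x=w\setminus c$. Then $\mu_x(G)=0$ and $\nu_w(G)=0$. By (2), Lemma 4 and (1),
$$\sum_{D\subseteq c}(-1)^{|D|}\nu_x(G\setminus D)
=\sum_{w\subseteq B\subsetneq G}\mu_x(B)
=-\sum_{B\subsetneq G}\mu_w(B)
=\mu_w(G)\ne0.$$
So $\nu_x(G\setminus D)=1$ for some $D\subseteq c$. The cycle $d$ must then use an arc of $D$. ∎

#### Uniqueness

**Lemma 6.** *Under no ranking does the core of $G$ contain two allocations.*

**Proof.** Suppose it contains $y\ne z$. Both are in the core of $y\cup z$, so $G=y\cup z$. Each agent therefore has exactly two arcs, one in $y$ and the other in $z$. Call the better one her **top arc**. Let $Y$ and $Z$ be the sets of agents who prefer $y$ and $z$, respectively. For a cycle $c$, write $Y_c=Y\cap N(c)$ and $Z_c=Z\cap N(c)$.

**Step 1: Every cycle of $y$ or $z$ meets both $Y$ and $Z$.** By symmetry, consider a cycle $d$ of $y$. If $Z_d=\emptyset$, then $d$ blocks $z$. If $Y_d=\emptyset$, then any cycle in $G\setminus d$ that blocks $y\setminus d$ also blocks $y$. The core of $G\setminus d$ would then contain both $y\setminus d$ and $z$, which is impossible.

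A cycle with a top arc is not contained in $\beta(G)$. So Lemma 5(i) gives:

$(*)$ *If a feasible cycle has a top arc, every cycle sharing no arc with it is feasible.*

By Step 1, this applies to each cycle of $y$ and of $z$.

**Step 2: The cycles of $y$ and $z$ are arranged in a circle.** Let $e$ be a cycle of $z$, and let every agent choose her best arc in $G\setminus e$. The chosen arcs contain a cycle, which is feasible by $(*)$. Its agents weakly prefer it to $y$, so it is a cycle $d$ of $y$. The choice of arcs implies $Z_d\subseteq Z_e$.

The sets $Z_e$ are disjoint and $Z_d\ne\emptyset$, so this gives an injection from the cycles of $z$ to those of $y$. Symmetrically, there is an injection $d\mapsto e$ with $Y_e\subseteq Y_d$. Both maps are thus bijections. The inclusions are equalities, because the sets involved partition $Z$ and $Y$.

Since $G$ is connected, we can list the cycles as $g_1,\dots,g_{2p}$, with the odd ones in $y$ and the even ones in $z$, and partition $K$ into nonempty sets $K_1,\dots,K_{2p}$, so that
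$$N(g_k)=K_k\cup K_{k+1}$$
and the agents of $K_k$ prefer $g_k$ to $g_{k-1}$. Indices are taken modulo $2p$.

**Step 3: The case $p=1$.** Here $y$ and $z$ are single cycles. Take a fork $r$ at which both shortcuts are feasible. If $r\in Y$, then $z^r$ blocks $z$. If $r\in Z$, then $y^r$ blocks $y$. Either way we have a contradiction.

**Step 4: The case $p\ge2$.** Suppose an arc of $g_k$ has both ends in $K_k$. Together with a path of $g_{k-1}$, it forms a cycle that shares no arc with $g_{k+1}$. This cycle is feasible by $(*)$, and it blocks the allocation containing $g_{k-1}$. Hence every top arc of $g_k$ leads from $K_k$ to $K_{k+1}$. It follows that $|K_k|\le|K_{k+1}|$ for all $k$. So these sets have a common size $q$, and $g_k$ alternates between $K_k$ and $K_{k+1}$.

Choose one top arc from each even cycle, and join the chosen arcs by paths along the odd cycles. The result is a cycle $C\not\subseteq y$ whose agents weakly prefer it to $y$. Every such $C$ is therefore infeasible. If $q=1$, the cycles $g_k$ form a ring with rim $C$, contradicting the Ring condition.

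If $q\ge2$, take consecutive agents $u,v,u'$ on $g_2$ with $v\in K_2$. Then $u$ and $u'$ are distinct members of $K_3$. Let $c$ follow $g_2$ from $u$ through $v$ to $u'$, and then follow $g_3$ back to $u$. It shares no arc with $g_1$, so it is feasible. It contains the top arc of $v$.

Now construct $C$ using the arc of $g_2$ that enters $u$ and the arc of $g_4$ that leaves the successor of $u$ on $g_3$. The only arcs of $C$ in $g_2\cup g_3$ are the $g_2$-arc entering $u$ and the $g_3$-arc leaving $u$. Neither belongs to $c$. So $(*)$ makes $C$ feasible, a contradiction. ∎

#### Existence

Let $C$ be a cycle through all of $K$. For an arc $a\in G\setminus C$, let $C^a$ be the cycle formed by $a$ and the path of $C$ from the head of $a$ to its tail.

**Lemma 7.** *If $C$ passes through all of $K$ and every $C^a$ is feasible, then $C$ is feasible.*

**Proof.** Suppose $C$ is infeasible. Each arc $b$ of $C$ lies in a feasible cycle $d\ne C$. Follow $d$ from the head of $b$ until it first uses an arc $a\notin C$. Since $d$ is simple and contains $b$, the head of $a$ is not among the agents just visited. Hence $b\in C^a$. The paths $C\cap C^a$ therefore cover $C$.

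Take a minimal cover by $m\ge2$ of these paths. In each path, choose an arc that belongs to no other path of the cover. Number the paths $J_1,\dots,J_m$ in the cyclic order of these arcs, and let $g_1,\dots,g_m$ be the corresponding feasible cycles.

Deleting the chosen arcs cuts $C$ into $m$ segments. Each segment meets only two consecutive paths $J_{k-1}$ and $J_k$. The first covers an initial part of the segment, the second covers a final part, and the two parts have an agent in common. The only fork in the segment is the last agent of $J_{k-1}$.

If $m\ge3$, the cycles $g_k$ form a ring with rim $C$. If $m=2$, they have two forks, and at each fork one of the shortcuts is $C$. In either case $C$ is feasible, a contradiction. ∎

**Lemma 8.** *Under no ranking is the core of $G$ empty.*

**Proof.** Suppose otherwise.

**Step 1: Under any ranking with an empty core, each agent has exactly two arcs, her top arc is not a loop, and reversing her ranking makes the core nonempty.**

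Let $b$ be the bottom arc of agent $i$, and let $z$ be the core allocation of $G\setminus\{b\}$. Some cycle $c$ blocks $z$ in $G$, and $c$ must contain $b$. Hence $i$ does not trade in $z$. No other arc of $i$ is a loop, since a loop is feasible and would block $z$.

For any arc $a\ne b$ of $i$, let $x_a$ be the core allocation of $G\setminus\{a\}$. The cycle $c$ blocks $z$ there, so $x_a\ne z$. Thus $b\in x_a$, since otherwise both allocations would be in the core of $G\setminus\{a,b\}$.

Suppose $i$ has two such arcs $a$ and $a'$. Then $x_a$ and $x_{a'}$ are both in the core of $G\setminus\{a,a'\}$, so they are equal. No cycle contains both $a$ and $a'$, so this allocation is unblocked in $G$, a contradiction. Hence $a$ is unique. If $i$ ranks $b$ above $a$, then $x_a$ is in the core of $G$.

**Step 2: The bottom arcs can be chosen to form cycles covering $K$.** Fix a critical allocation $w$. Under any ranking with $\beta(G)=w$, the core has $1+\mu_w(G)\ne1$ elements. By Lemma 6, it is empty. Step 1 then gives:

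$(**)$ *If $\beta(G)=w$, reversing any one agent's ranking changes $\beta(G)$.*

Put $W=w$ if $w\ne\emptyset$. Otherwise let $W$ be an infeasible cycle. Fix a ranking whose bottom arcs contain $W$ and form no other cycle, so that $\beta(G)=w$.

If some agent lies outside $W$, then one such agent is the head of no bottom arc. Her top arc is not a loop, so reversing her ranking neither creates nor destroys a cycle of bottom arcs. This contradicts $(**)$. Hence $W$ covers $K$ and is the set of all bottom arcs.

**Step 3: The case $w=\emptyset$.** Reverse the ranking of an agent with top arc $a$. The only cycle of bottom arcs is now $W^a$, so $W^a$ is feasible by $(**)$. This holds for every $a\notin W$. Lemma 7 then makes $W$ feasible, a contradiction.

**Step 4: The case $\#w=1$.** By the Shortcut condition, every feasible cycle $d\ne w$ contains a top arc $a$ such that $w^a$ is feasible. So $\nu_w(A)=1$ exactly when $A$ contains $w$ and no such arc. If some $w^a$ were infeasible, its arc $a$ would never affect $\nu_w$, and $\mu_w(G)$ would vanish. Thus every $w^a$ is feasible.

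By Lemma 5(i) with $d=w^a$, every infeasible cycle contains $a$. This holds for every top arc. So $G$ has exactly one infeasible cycle, and it passes through all of $K$. This contradicts Lemma 7.

**Step 5: The case $\#w=p\ge2$.** Let $c_1,\dots,c_p$ be the cycles of $w$, and call every other feasible cycle **long**. Long cycles exist, since every top arc lies in a feasible cycle. By Lemma 5(ii), a long cycle uses an arc of every $c_k$.

For a long cycle $d$, let $T_d$ be the set of top arcs outside $d$. Some arc of $T_d$ has its tail in each $c_k$, because $d$ uses a bottom arc there. Shrink each $c_k$ to a point and consider the graph formed by $T_d$ on these $p$ points. It contains a cycle.

Any cycle of this graph lifts to a cycle of $G$ when consecutive arcs are joined by possibly empty paths along the $c_k$. The lift is feasible by Lemma 5(i), so it is long. Therefore every cycle of the shrunken graph visits all $p$ points. Fix one such cycle. Every arc of $T_d$ must lead from a point to its successor on that cycle, since any other arc would create a shorter cycle. We conclude:

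- Any choice of one arc of $T_d$ leaving each $c_k$ lifts to a long cycle.
- No agent is both the head of an arc of $T_d$ and the tail of one. Otherwise some lift would use no arc of her cycle $c_k$.

By the first statement, there is a long cycle with exactly one top arc leaving each $c_k$. Take $d$ to be such a cycle, and let $r_k\in N(c_k)$ be the tails of its top arcs. Every other agent is the tail of an arc of $T_d$. By the second statement, all arcs of $T_d$ have their heads in $\{r_1,\dots,r_p\}$.

Choose $r'_k\in N(c_k)\setminus\{r_k\}$ for each $k$. The top arcs of these agents lift to a long cycle $e$. By the same argument, all arcs of $T_e$ have their heads in $\{r'_1,\dots,r'_p\}$. The top arc of any further agent would belong to both $T_d$ and $T_e$, which is impossible. Hence $N(c_k)=\{r_k,r'_k\}$ for every $k$.

Thus $d$ consists of the top arcs of the $r_k$ and the bottom arcs of the $r'_k$. A cycle blocking $d$ cannot use the bottom arc of any $r_k$, so it is long. It must then use the bottom arc of every $r'_k$, followed by the top arc of $r_k$. So it equals $d$, which is impossible. Therefore $d$ is in the core, a contradiction. ∎

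Lemmas 6 and 8 contradict the choice of $G$. So (d) implies (c), and Theorem 1 is proved. ∎

### 4.3 Independence of conditions

Let $n=3$. If only the three pairwise exchanges are feasible, the Shortcut condition holds and the Ring condition fails. If only the two three-way exchanges are feasible, there is no ring, but all their shortcuts are infeasible pairwise exchanges. So neither condition implies the other.

## 5 Individual strategy-proofness

Most of condition (d) remains necessary when only individuals can misreport.

**Theorem 2.** *Suppose that a locally unanimous and strategy-proof mechanism $\psi$ exists on the domain of all strict preferences. Then the Shortcut condition holds, every ring of even length has two feasible rims, and every ring of odd length has at least one. Moreover, the following are equivalent:*

*(i) $\psi$ is group strategy-proof;*

*(ii) the core is never empty;*

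*(iii) no ring of odd length has an infeasible rim.*

**Proof.** By Lemma 1(iii), the core never contains two allocations. Proposition 1 gives the Shortcut condition and the claim about even rings.

Suppose an odd ring has no feasible rim, and consider the profile used for rings in the proof of Proposition 1. If $r_k$ ranks her object in $g_{k-1}$ first, local unanimity requires $g_{k-1}$ to be carried out. By strategy-proofness, every $r_k$ therefore trades at the original profile. This is impossible, because each $g_k$ contains two of these agents and their number is odd.

Statement (i) implies (ii) by Lemma 2, and (ii) implies (iii) by Proposition 1. Under (iii), both conditions of Theorem 1 hold. Then $\psi$ is the core mechanism, which is group strategy-proof. ∎

**Example 2 (An odd ring with one feasible rim).** Let $n=3$, with indices modulo 3, and let every cycle except $1\to2\to3\to1$ be feasible. TTC selects the infeasible cycle exactly when each $i$ ranks $o_{i+1}$ first. Let $\psi$ agree with TTC at all other profiles.

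At an exceptional profile, let $T$ be the set of agents $i$ who find $o_{i-1}$ acceptable.

- If $T=\emptyset$, nobody trades.
- If $T=I$, the cycle $1\to3\to2\to1$ is carried out.
- Otherwise, the unique $j\in T$ with $j+1\notin T$ exchanges with $j-1$.

The mechanism is locally unanimous, since the axiom requires nothing at the exceptional profiles.

To check strategy-proofness, it suffices by symmetry to consider agent 1 when agents 2 and 3 rank $o_3$ and $o_1$ first, respectively. In every other case she faces TTC. If she ranks $o_1$ or $o_3$ first, she receives it. If she ranks $o_2$ first, she receives it exactly when $2\in T$ and $3\notin T$, and otherwise she receives her second choice. No misreport helps her.

The three pairwise exchanges form an odd ring with an infeasible rim. By Theorem 2, $\psi$ is not group strategy-proof. So group strategy-proofness cannot be weakened to strategy-proofness in Theorem 1(a).

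## 6 Characterization under participation constraints

A **participation constraint** is given by a family $\mathcal S$ of permitted coalitions, each with at least two agents. A cycle $c$ is feasible if and only if $N(c)\in\mathcal S$.

Call a maximal member of $\mathcal S$ a **market**. A market is **open** if all its subsets with at least two agents are permitted. It is a **hub market** if it has an agent $h$ such that these subsets are permitted exactly when they contain $h$. The **membership graph** is the bipartite graph joining each agent to the markets that contain her.

**Theorem 3.** *Under a participation constraint, on the domain of all strict preferences, the following are equivalent.*

*(a) There is a locally unanimous and strategy-proof mechanism.*

*(b) There is an individually rational, Pareto efficient and strategy-proof mechanism.*

*(c) The membership graph is a forest, and each market is open or a hub market.*

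*When these statements hold, the mechanism is unique, is group strategy-proof, and selects the only core allocation.*

**Proof.** Statement (b) implies (a) by Lemma 1(ii).

*(a) implies (c).* By Theorem 2, the Shortcut condition holds and every ring has a feasible rim. We draw two consequences from the Shortcut condition.

First, let $T,X,X'$ be disjoint nonempty sets with $|T|\ge2$. Fix a cycle on $T$ and two of its arcs. We may insert a path on $X$ into the first arc, a path on $X'$ into the second, both, or neither. This gives four cycles. Two of them that differ in both choices have two forks, and at either fork the shortcuts are the other two cycles. Hence
$$T,\ T\cup X\cup X'\in\mathcal S\iff T\cup X,\ T\cup X'\in\mathcal S. \tag{3}$$
So every set between two nested permitted coalitions is permitted. Also, if two permitted coalitions share at least two agents, their union and intersection are permitted. In particular, a permitted coalition that shares two agents with a market is contained in it.

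Second, partition a permitted coalition into nonempty sets $X_1,X_2,X_3$, and arrange each set as a path. Join the paths in the two possible cyclic orders. The forks of the resulting cycles are the last agents of the paths. The shortcuts at the end of $X_k$ have the agent sets $X_k\cup X_l$ for $l\ne k$. Hence
$$\text{at least two of } X_1\cup X_2,\ X_2\cup X_3,\ X_3\cup X_1 \text{ are permitted.} \tag{4}$$

Fix a market $V$. By repeated use of (4), every permitted coalition contains a permitted pair. By (3), a subset of $V$ is therefore permitted exactly when it contains a permitted pair.

For $a,b\in V$, write $a\sim b$ if $a=b$ or $\{a,b\}\notin\mathcal S$. This relation is transitive, since otherwise some permitted triple would contain only one permitted pair, contrary to (4).

If $V$ is not open, some equivalence class $Q$ contains distinct agents $a$ and $b$. We have $Q\ne V$, because $V$ contains a permitted pair. If $V\setminus Q$ contained distinct agents $h$ and $h'$, then $\{a,b,h\}$ and $\{a,b,h'\}$ would be permitted, and so would their intersection $\{a,b\}$. Thus $V\setminus Q$ is a single agent, and $V$ is a hub market.

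Finally, suppose the membership graph has a cycle. Take a shortest one, with markets $V_1,\dots,V_m$ and agents $r_k\in V_{k-1}\cap V_k$. Distinct markets share at most one agent, so $m\ge3$. Nonconsecutive markets are disjoint, because the cycle is shortest.

For each $k$, choose a trading cycle through all of $V_k$. These cycles form a ring. A feasible rim shares two agents with $V_1$, so it lies within $V_1$. But then $r_2,r_3\in V_1\cap V_2$, a contradiction.

*(c) implies (b) and the final statement.* By Theorem 1, it suffices to verify the Shortcut and Ring conditions. Feasible cycles in different markets share at most one agent, so they satisfy the Shortcut condition. Within an open market the condition is immediate. Within a hub market it follows from Example 1.

Because the membership graph is a forest, a trading cycle whose consecutive agents always share a market lies within one market. This applies to a rim of any ring; let $V$ be the market containing it. Each cycle of the ring shares two agents with $V$, so it lies in $V$. A hub market contains no ring, by Example 1. Hence $V$ is open, and both rims are feasible. ∎

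For instance, suppose that $n\ge3$, that feasibility depends only on the length of a cycle, and that some cycle is feasible. Then any two agents share a market. Condition (c) forces $I$ to be the only market, and symmetry forces it to be open. Thus the known impossibility for caps on cycle length extends to every nonempty proper set of permitted lengths in $\{2,\dots,n\}$.
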